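# Efficiency Doubles Portfolio Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection with $d$ assets and $T\gg d$ rounds, the minimax regret is asymptotically $\frac12 d\log(T/d)$. The best guarantee known for a polynomial-time algorithm, obtained by Kalai and Vempala over twenty years ago, is twice as large. We show that this factor of two is unavoidable if learning parity with noise is subexponentially hard. For every horizon $T=d^C$ with $C>1$, we construct one efficiently samplable market on which every polynomial-time algorithm has expected regret at least $(1-o(1))\,d\log(T/d)$. Cover's original uniform-prior portfolio is therefore asymptotically optimal among efficient algorithms. We also prove that approximating the universal portfolio with a Dirichlet($\alpha$) prior is NP-hard for every $\alpha<1$, including the asymptotically minimax choice $\alpha=\frac12$.

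## 1 Introduction

Online portfolio selection [9] asks an investor to earn nearly as much as the best constantly rebalanced portfolio, with no assumptions on the market. Its information-theoretic limit is known: averaging all portfolios under the Dirichlet($\frac12$) prior attains the minimax regret to first order [10, 16]. Its computational limit has remained open. Kalai and Vempala [14] implemented the average in polynomial time for the uniform prior, which has twice the minimax regret. Their method relies on log-concavity and leaves out the Dirichlet($\frac12$) prior. The later search for fast and optimal algorithms [18] has greatly reduced running times [13, 19, 20], but with larger regret bounds. Can any polynomial-time algorithm attain the minimax regret? Since regret is a logarithm, the missing factor of two is a factor of about $(T/d)^{d/2}$ in guaranteed wealth.

**Our contributions** We answer the question negatively under a cryptographic assumption and identify the best regret available in polynomial time.

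1. *A sharp lower bound for all efficient algorithms.* If learning parity with noise (LPN) is subexponentially hard, the optimal polynomial-time regret is $(1+o(1))\,d\log(T/d)$ at all polynomial horizons $T\ge d^{1+\varepsilon}$. To our knowledge, the best previous lower bound for efficient algorithms was the information-theoretic one, which is half as large.
2. *A worst-case threshold for Dirichlet priors.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Dirichlet($\alpha$) portfolio cannot be approximated in polynomial time for any $\alpha<1$.

**Paper organization** Sec. 2 recalls the problem and states our assumption. Sec. 3 builds the hard market and states the results, and Sec. 4 discusses their scope. All proofs are in the appendices.

**Notation** We write $[n]=\{1,\dots,n\}$ and $\Delta_d$ for the probability simplex in $\mathbb R^d$. Logarithms are natural unless a base is shown. $\mathrm{KL}$ denotes relative entropy, and $\mathrm{kl}(\theta\|q)$ is its value for two Bernoulli laws. Asymptotic statements refer to $d\to\infty$.

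## 2 Background on Portfolios and Noisy Parities

### 2.1 Online portfolio selection

In round $t\in[T]$, an algorithm chooses $w_t\in\Delta_d$ and then observes a nonzero return vector $x_t\in\mathbb R_+^d$. Its regret is
$$R_T=\max_{w\in\Delta_d}\sum_{t=1}^T\log\frac{\langle x_t,w\rangle}{\langle x_t,w_t\rangle}.$$
Algorithms may be randomized, and the returns do not depend on their choices. An algorithm is *efficient* if its total running time is polynomial in $d$, $T$, and the bit length of the returns.

The *Dirichlet($\alpha$) portfolio* plays the mean of the density on $\Delta_d$ proportional to $\prod_k w_k^{\alpha-1}\prod_{s<t}\langle x_s,w\rangle$. Its wealth telescopes to
$$W_\alpha=\mathbb E_{w\sim\mathrm{Dir}(\alpha,\dots,\alpha)}\prod_{t=1}^T\langle x_t,w\rangle.\tag{1}$$

Two sets of known results frame our question.

- The minimax regret equals the minimax pointwise redundancy of i.i.d. sources on $d$ symbols [16]. When $d=o(T)$, this is $(\frac12+o(1))\,d\log(T/d)$ [17]. The Dirichlet($\frac12$) portfolio attains this rate [10].
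- The Dirichlet(1) portfolio has regret at most $\log\binom{T+d-1}{d-1}$ [10]. For any $\gamma,\delta\in(0,1)$, a randomized algorithm earns at least $(1-\gamma)W_1$ with probability $1-\delta$, in time polynomial in $d$, $T$, $1/\gamma$, and $\log(1/\delta)$ [14].

### 2.2 Markets from forecasts

We will use a standard correspondence between investment and prediction. In round $t$, give each asset $k$ a forecast $K_{t,k}$, which is a distribution on a finite set of outcomes. Draw an outcome $o_t$ from a distribution $P_t$ and set $x_{t,k}=K_{t,k}(o_t)$. A portfolio $w$ then earns $Q_t^w(o_t)$, where $Q_t^w=\sum_kw_kK_{t,k}$.

Suppose that all forecasts, all $P_t$, and a comparator $w^\star$ are drawn before play, and that the outcomes are conditionally independent given them. Then
$$\mathbb E R_T\ \ge\ \sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t^{w_t})-\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t^{w^\star})\tag{2}$$
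whenever the last sum is finite.

### 2.3 Learning parity with noise

An LPN sample [6] with secret $s\in\{0,1\}^\lambda$ and noise rate $\eta$ is a pair $(a,\beta)$. Here $a$ is uniform on $\{0,1\}^\lambda$ and $\beta=\langle a,s\rangle+e \bmod 2$, with $e\sim\mathrm{Ber}(\eta)$ independent of $a$. In a *null* sample, $\beta$ is an independent uniform bit.

**Assumption 1 (Subexponential LPN).** Let $\eta=\lambda^{-1/2}$. For all sufficiently large $\lambda$, no circuit of size at most $\exp(\lambda^{1/3})$ distinguishes independent LPN samples with a common uniform secret from independent null samples with advantage at least $\exp(-\lambda^{1/3})$.

This noise regime underlies Alekhnovich's cryptosystem [1]. The fastest attacks we know of take time $\exp(\lambda^{1/2-o(1)})$; see [7, 12] for the main techniques. Some assumption is needed: expanding the product in (1) shows that the Dirichlet($\frac12$) portfolio can be computed in polynomial time with a #P oracle.

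## 3 Efficiency Doubles Portfolio Regret

A forecaster who sees $\nu$ tosses of a coin with unknown bias pays about $\frac12\log\nu$ for its ignorance. Classical lower bounds collect this charge once per asset, with $\nu\approx T/d$.

We will collect the same charge using biases that look independent to an efficient algorithm but are explained by a portfolio supported on very few assets. That portfolio can give a fraction $\nu^{-1/2}$ of its mass to the unused assets at negligible cost. This mass supports a second market, with $\sqrt\nu$ tosses per coin, on almost all of the original assets. Repeating the construction yields a charge per asset of
$$\tfrac12\log\nu+\tfrac14\log\nu+\tfrac18\log\nu+\cdots=\log\nu .$$

Fix $\varepsilon>0$ and suppose $d^{1+\varepsilon}\le T\le d^{1/\varepsilon}$. We use the parameters
$$\lambda=\lceil(\log d)^{7/2}\rceil,\qquad \eta=\lambda^{-1/2},\qquad D=\lceil2\lambda^{1/4}\log\lambda\rceil,\qquad n=\lambda^{6D},$$
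$$g=\lfloor(\log d)^{1/4}\rfloor,\qquad J=\lceil\log\log\log d\rceil .$$
They satisfy
$$\log n=O((\log d)^{0.9}),\qquad \exp(\lambda^{1/3})=d^{\omega(1)},\qquad \eta\log T=o(g^{-2}),\qquad J=o(g).\tag{3}$$
From now on $d$ is sufficiently large.

### 3.1 Puzzles with sparse solutions

A *puzzle of precision $\ell$* is an array of pairs $(a_{ir},\beta_{ir})\in\{0,1\}^\lambda\times\{0,1\}$, indexed by rows $i\in[n]$ and digits $r\in[\ell]$. A *null puzzle* consists of independent null samples. For each row $i$ and each $S\subseteq[\lambda]$ with $|S|\le D$, define
$$y_i=\sum_{r=1}^{\ell}2^{-r}\beta_{ir},\qquad F_{iS}=\sum_{r=1}^{\ell}2^{-r}\prod_{h\in S}(a_{ir})_h .$$
Both quantities lie in $[0,1]$. There are at most $(\lambda+1)^D\le\sqrt n$ such sets $S$.

Partition the rows into $\lceil n/g\rceil$ groups of size at most $g$. Assets will be assigned the following *roles*.

| Role $k$ | Coefficient $c_{ik}$ in row $i$ |
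|---|---|
| one for each row $i'$ | $\mathbb 1[i=i']$ |
| one for each group $G$ | $-\mathbb 1[i\in G]$ |
| two for each set $S$ | $+F_{iS}$ and $-F_{iS}$ |
| one idle role | $0$ |

There are at most $n+2n/g$ roles. Row $i$ describes a coin with bias $\theta_i$, for which role $k$ forecasts the bias $q_{ik}$:
$$\theta_i=\frac12+\frac{y_i}{4n^2},\qquad q_{ik}=\frac12+\frac{c_{ik}}4 .\tag{4}$$
All of these numbers lie in $[\frac14,\frac34]$.

**Definition 1 (Solution).** A *solution* of a puzzle is a probability vector $u$ on the roles, with at most $2n/g$ nonzero entries, such that $\sum_ku_kq_{ik}=\theta_i$ for every $i\in[n]$.

The following proposition, proved in App. A, provides solved puzzles that cannot be told apart from null puzzles.

**Proposition 1 (Hidden sparse solutions).** Let $1\le\ell\le\log_2T$.

(a) In a null puzzle, the biases $\theta_i$ are independent of each other and of the forecasts. Each is uniform on a grid of $2^\ell$ points with spacing $2^{-\ell}/(4n^2)$.

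(b) There is a $\mathrm{poly}(d)$-time sampler $\mathrm{Plant}(\ell)$ that always outputs a puzzle and a solution. Under Assumption 1, for every constant $\kappa$ and all large $d$, no randomized circuit of size $d^\kappa$ distinguishes this puzzle from a null puzzle with advantage $d^{-\kappa}$.

The proof uses the fact that parity agrees with a low-degree real polynomial on most inputs. This idea appears in the study of voting polynomials [4], in Daniely's hardness theorem for halfspaces [11], and in the non-rigidity theorem of Alman and Williams [2]. We also use the small-secret reduction of Applebaum et al. [3]. Our construction packs many parities into one high-precision number and converts the rare disagreements into a sparse nonnegative portfolio.

### 3.2 The nested market

Set
$$d_0=n+\lceil2Jn/g\rceil,\qquad B=\lfloor d/d_0\rfloor,\qquad \nu_1=\lfloor T/(Jd)\rfloor,\qquad \nu_{j+1}=\lfloor\sqrt{\nu_j}\rfloor,$$
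$$N=B\nu_1,\qquad p_j=\nu_j/N,\qquad \ell_j=\big\lfloor\log_2(\sqrt{\nu_j}/n^3)\big\rfloor\qquad(j\in[J]).$$
Alg. 1 runs $B$ blocks of assets through $J$ phases. In phase $j$, each coin is tossed $\nu_j$ times in expectation.

> **Algorithm 1: NestedMarket**$(d,T)$
>
> Choose disjoint sets $I_{1,1},\dots,I_{1,B}$ of $d_0$ assets each.
>
> For each phase $j=1,\dots,J$:
>
> 1. For each block $b\in[B]$, independently run $\mathrm{Plant}(\ell_j)$ to obtain biases $\theta^{j,b}$, forecasts $q^{j,b}$, and a solution $u^{j,b}$. Assign the roles, in a fixed order, to the first assets of $I_{j,b}$. The other assets of $I_{j,b}$ forecast $\frac12$ in every row and have weight zero in $u^{j,b}$.
> 2. For each row $i\in[n]$, play a *segment* of $N$ rounds as in Sec. 2.2, with outcome set $([B]\times\{0,1\})\cup\{\bot\}$:
>    - $P_t(b,1)=p_j\theta_i^{j,b}$, $\ P_t(b,0)=p_j(1-\theta_i^{j,b})$, and $P_t(\bot)=1-Bp_j$.
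>    - An asset $k\in I_{j,b}$ assigns probability $q_{ik}^{j,b}$ to $(b,1)$ and the rest to $(b,0)$.
>    - Every asset outside $\bigcup_bI_{j,b}$ assigns probability one to $\bot$.
> 3. Set $I_{j+1,b}=I_{j,b}\setminus\operatorname{supp}(u^{j,b})$ for each $b$.
>
> In all remaining rounds, every asset has return 1.

This market does not depend on the investor, and every return is a dyadic rational with $O(\log T)$ bits. It can be sampled in polynomial time to within total variation $2^{-d}$. Our main theorem, proved in App. B, shows that it defeats all efficient algorithms.

**Theorem 1 (Regret of efficient algorithms).** Suppose Assumption 1 holds and $d^{1+\varepsilon}\le T\le d^{1/\varepsilon}$ for a fixed $\varepsilon>0$. On NestedMarket$(d,T)$, every efficient algorithm satisfies
$$\mathbb E R_T\ \ge\ (1-o(1))\,d\log(T/d).$$

Combining Thm. 1 with the results of Sec. 2.1 determines the price of efficiency, as we verify in App. C.

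**Corollary 1 (A factor of exactly two).** Under the conditions of Thm. 1, the best worst-case expected regret achievable by an efficient algorithm is $(1+o(1))\,d\log(T/d)$. This is $2+o(1)$ times the minimax regret. In particular, for no $c<1$ does an efficient algorithm guarantee expected regret $c\,d\log T+O(d\log d)$ for all $d$ and $T$.

Cor. 1 shows how far the recent fast algorithms could be improved. BISONS [19] has regret $O(d^2\log^2T)$, and VB-FTRL [13] has regret $30(d-1)\log(T+16d)$. The algorithm of [20] has regret $(209d-9)\log T$ plus a term independent of $T$, at a per-round cost independent of $T$. At polynomial horizons, no refinement of these methods can beat the first-order guarantee of the uniform prior.

The closest hardness result we know concerns improper sparse linear regression. Buhai, Ding, and Tiegel [8] give evidence, based on a sparse PCA conjecture, that efficient learners cannot fully exploit sparsity. In our problem the comparator class is the whole simplex, and both it and the losses are convex. Nesting is what turns a failure to exploit sparsity into larger worst-case regret.

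### 3.3 Dirichlet portfolios

Under Assumption 1, Thm. 1 already rules out an efficient implementation of the Dirichlet($\frac12$) portfolio. For Dirichlet portfolios, a worst-case assumption suffices.

An *approximation scheme* takes past returns and $\gamma\in(0,1)$. With probability at least $\frac23$, it outputs every coordinate of the next portfolio to within a factor $1\pm\gamma$, in time polynomial in the input length and $1/\gamma$. We prove the following in App. D.

**Theorem 2 (Hardness of Dirichlet portfolios).** Fix $\alpha\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Dirichlet($\alpha$) portfolio has no approximation scheme, even when all returns lie in $\{0,1,2\}$.

Hardness thus begins exactly where the prior stops being log-concave.

## 4 Conclusions and Reflections

Under subexponential LPN, restricting the investor to polynomial time doubles the optimal regret, and the uniform prior is asymptotically optimal among efficient strategies. Since our market consists of probability forecasts, the lower bound also applies to log-loss prediction with mixtures of $d$ experts over a large alphabet.

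The result has three limitations. First, Thm. 1 uses LPN with a vanishing noise rate, and we do not know whether constant noise or generic one-way functions suffice. Second, the gap requires growing dimension, since for fixed $d$ the Dirichlet($\frac12$) portfolio is computable in time $T^{O(d)}$. Our $o(1)$ term also decays slowly. Third, we treat polynomial horizons, so we do not exclude a smaller coefficient of $\log T$ accompanied by an additive term much larger than $d\log d$.

## A Proof of Prop. 1: Hidden sparse solutions

Part (a) follows from (4). The forecasts depend only on the vectors $a_{ir}$, and in a null puzzle the binary digits of the $y_i$ are independent uniform bits.

For part (b), a *planted puzzle* is obtained by drawing $s\sim\mathrm{Ber}(\eta)^{\otimes\lambda}$ and then $n\ell$ independent LPN samples with secret $s$ and noise rate $\eta$. Here and in App. B, all biased coins are simulated with total error at most $2^{-d}$, which we absorb into terms of size $d^{-\omega(1)}$.

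**A polynomial for most labels.** Let $H$ be the Hamming weight of $s$. Its mean is $\sqrt\lambda$, so Chernoff's bound gives $H\le2\sqrt\lambda$ except with probability $e^{-\sqrt\lambda/3}=d^{-\omega(1)}$. Fix such an $s$.

Let $\phi$ be the Lagrange interpolant of $t\mapsto t\bmod2$ on the integers $t$ with $|t-H/2|\le D/2$. Its degree is at most $D$. For uniform $a$, the integer $\langle a,s\rangle$ has law $\mathrm{Bin}(H,\frac12)$. By Hoeffding's inequality, it falls outside the interpolation nodes with probability at most
$$2\exp\!\big(-D^2/(4\sqrt\lambda)\big)\le2\exp(-\log^2\lambda)\le\eta .$$
Each sample therefore satisfies
$$\Pr[\beta\ne\phi(\langle a,s\rangle)]\le2\eta .\tag{5}$$

For $0\le t\le\lambda$, each numerator factor in Lagrange's formula has magnitude at most $2\lambda$, and each denominator is a nonzero integer. Hence $|\phi(t)|\le(D+1)(2\lambda)^D$. On $\{0,1\}^\lambda$, write
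$$\phi(\langle a,s\rangle)=\sum_{|S|\le D}z_S\prod_{h\in S}a_h,\qquad z_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\phi(|S'\cap\operatorname{supp}s|).$$
The second formula is Möbius inversion. It shows that $z$ is computable from $s$ in time $\mathrm{poly}(n)$ and that
$$\|z\|_1\le(\lambda+1)^D\,2^D\,(D+1)(2\lambda)^D\le\lambda^{3D}=\sqrt n .$$

**A sparse residual.** Define
$$v_i=y_i-\sum_SF_{iS}z_S=\sum_{r=1}^\ell2^{-r}\big(\beta_{ir}-\phi(\langle a_{ir},s\rangle)\big).$$
Then $|v_i|\le2\sqrt n$. Given $s$, the $v_i$ are independent. By (5) and (3), each is nonzero with probability at most $2\eta\ell\le1/(2g^2)$. Hoeffding's inequality shows that $v$ has at most $n/g^2$ nonzero entries, except with probability $\exp(-n/(2g^4))=d^{-\omega(1)}$.

**A nonnegative solution.** Suppose $v$ is this sparse. For each group $G$, let $m_G=\max_{i\in G}|v_i|$. Give the roles the following nonnegative weights:

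- $v_i+m_G$ for row $i\in G$;
- $m_G$ for group $G$;
- $\max(z_S,0)$ and $\max(-z_S,0)$ for the roles with coefficients $+F_{iS}$ and $-F_{iS}$, respectively.

These weights sum to at most $6n^{3/2}+\sqrt n\le n^2$. Divide them by $n^2$ and put the remaining mass on the idle role to obtain a probability vector $u$. For $i\in G$,
$$n^2\sum_ku_kc_{ik}=(v_i+m_G)-m_G+\sum_SF_{iS}z_S=y_i ,$$
so $\sum_ku_kq_{ik}=\theta_i$. At most $n/g^2$ groups have $m_G>0$. The support of $u$ therefore has size at most
$$(g+1)n/g^2+\sqrt n+1\le2n/g ,$$
and $u$ is a solution.

The sampler $\mathrm{Plant}(\ell)$ carries out these steps. If $H>2\sqrt\lambda$ or $v$ has more than $n/g^2$ nonzero entries, it resets all labels to zero and returns the point mass on the idle role, which solves the modified puzzle. Its output puzzle is within total variation $d^{-\omega(1)}$ of a planted puzzle.

**Indistinguishability.** We recall the reduction of [3], with all arithmetic over $\mathbb F_2$. Take $2\lambda+n\ell$ samples that are either null or LPN with a uniform secret $s_0$. Except with probability $2^{-\lambda}$, the first $2\lambda$ vectors span $\mathbb F_2^\lambda$. Select a basis among them without looking at the labels. Let $A$ be the matrix with these rows and $\beta_A$ the vector of their labels. Transform each of the last $n\ell$ samples by
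$$(a,\beta)\mapsto(a',\ \beta+\langle a',\beta_A\rangle),\qquad a'=A^{-\top}a .$$

The vectors $a'$ are independent and uniform, and null labels remain independent and uniform. In the LPN case, $\beta_A=As_0+s$ with $s\sim\mathrm{Ber}(\eta)^{\otimes\lambda}$, so the new label is $\langle a',s\rangle$ plus fresh noise. The output is thus a null puzzle in one case and a planted puzzle in the other.

A circuit contradicting (b) would therefore distinguish LPN samples from null samples with size $\mathrm{poly}(d)$ and advantage $d^{-\kappa}-d^{-\omega(1)}$. Its random bits can be fixed without reducing this advantage. By (3), this contradicts Assumption 1 for large $d$. ∎

## B Proof of Thm. 1: Regret of efficient algorithms

**The market is well defined.** Each phase removes at most $2n/g$ assets from a block. Hence $|I_{j,b}|\ge n+2n/g$ for $j\le J$, and the roles fit. The phases use $JnB\nu_1\le T$ rounds, and $Bp_j\le Bp_1=1$.

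Since $\nu_j=\lfloor\nu_1^{2^{1-j}}\rfloor$, we have
$$\log\nu_j\ge2^{1-j}\log\nu_1-1 .\tag{6}$$
For $j\le J$, the right side is $\Omega(\log d/\log\log d)$. By (3), it follows that $1\le\ell_j\le\log_2T$.

We now bound the two sums in (2). The final rounds with unit returns contribute nothing. We will use the inequality
$$\mathrm{kl}(\theta\|q)\le\frac{(\theta-q)^2}{q(1-q)}\le\frac{16}3(\theta-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{7}$$

**The comparator pays little.** Set $p_{J+1}=0$ and define
$$w^\star=\sum_{b=1}^B\sum_{j=1}^J(p_j-p_{j+1})\,u^{j,b}.$$
Its total mass is $Bp_1=1$. The support of $u^{j',b}$ lies in $I_{j,b}$ when $j'\ge j$ and is disjoint from $I_{j,b}$ when $j'<j$. Thus $w^\star$ gives mass exactly $p_j$ to $I_{j,b}$. During phase $j$, the distributions $Q_t^{w^\star}$ and $P_t$ therefore give the same probability to $\bot$ and to each block.

Conditioned on block $b$, the forecast of $w^\star$ in segment $i$ is
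$$q^\star=\Big(1-\frac{p_{j+1}}{p_j}\Big)\theta_i^{j,b}+\frac{p_{j+1}}{p_j}\,q'\qquad\text{for some }q'\in[\tfrac14,\tfrac34],$$
because $u^{j,b}$ is a solution. As $p_{j+1}/p_j\le\nu_j^{-1/2}$, inequality (7) gives $\mathrm{kl}(\theta_i^{j,b}\|q^\star)\le4/(3\nu_j)$. By the chain rule, each round contributes at most $Bp_j\cdot4/(3\nu_j)=4B/(3N)$. Summing over the $JnN$ rounds gives
$$\sum_t\mathrm{KL}(P_t\|Q_t^{w^\star})\le\tfrac43JnB\le2Jd .\tag{8}$$

**Splitting the algorithm's payment.** For a round $t$ in segment $i=i(t)$ of phase $j$, let
$$\hat q_{t,b}=\frac{\sum_{k\in I_{j,b}}w_{t,k}\,q_{ik}^{j,b}}{\sum_{k\in I_{j,b}}w_{t,k}}\in[\tfrac14,\tfrac34],$$
with $\hat q_{t,b}=\frac12$ if the denominator vanishes. The chain rule gives
$$\mathrm{KL}(P_t\|Q_t^{w_t})\ge\sum_bp_j\,\mathrm{kl}(\theta_i^{j,b}\|\hat q_{t,b}).$$
If some denominator vanishes, the left side is infinite and the inequality still holds. Define
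$$Y_{j,b}=\sum_{t\text{ in phase }j}\mathbb 1\big[o_t\in\{b\}\times\{0,1\}\big]\,\mathrm{kl}\big(\theta_{i(t)}^{j,b}\,\big\|\,\hat q_{t,b}\big).$$
Each indicator has mean $p_j$ and is independent of the puzzles and of $w_t$. Consequently,
$$\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t^{w_t})\ge\sum_{j,b}\mathbb E\,Y_{j,b}.\tag{9}$$

Fix $(j,b)$. In the *null experiment*, replace puzzle $(j,b)$ by a null puzzle and stop after the last round of phase $j$. This is well defined because the solution $u^{j,b}$ affects only later phases. Write $\mathbb E_0$ for expectation in this experiment. The next lemma is a form of the classical mutual information bound on redundancy [15], and it holds without any restriction on running time.

**Lemma 1 (Cost of a null puzzle).** $\ \mathbb E_0Y_{j,b}\ge n\big(\frac12\log\nu_j-4\log n\big)$.

*Proof.* Fix a segment $i$ and write $\theta=\theta_i^{j,b}$. Let $Z$ be the string of bits attached to the outcomes in block $b$ during this segment. Let $\mathcal G$ consist of:

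- the algorithm's random bits;
- all puzzles and solutions generated so far, except the labels in row $i$ of puzzle $(j,b)$;
- all outcomes through the end of the segment, with the bits of $Z$ erased.

The probability of block $b$ does not depend on $\theta$. Hence $\theta$ is independent of $\mathcal G$, and by Prop. 1(a) it is uniform on $2^{\ell_j}$ points. The length $L$ of $Z$ is determined by $\mathcal G$. Given $(\mathcal G,\theta)$, the law of $Z$ is $\mathrm{Ber}(\theta)^{\otimes L}$.

In a round that produces a bit of $Z$, the value $\hat q_{t,b}$ is a function of $\mathcal G$ and the earlier bits of $Z$. These successive forecasts define a distribution $Q_{\mathcal G}$ on $\{0,1\}^L$ that does not depend on $\theta$. By the chain rule, the expected contribution of the segment to $Y_{j,b}$ is
$$\mathbb E_0\,\mathrm{KL}\big(\mathrm{Ber}(\theta)^{\otimes L}\,\big\|\,Q_{\mathcal G}\big)\ \ge\ I(\theta;Z\mid\mathcal G)\ \ge\ \ell_j\log2-\mathsf H(\theta\mid Z),$$
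where $I$ is mutual information and $\mathsf H$ is Shannon entropy.

Given $\theta$, the number of ones in $Z$ has law $\mathrm{Bin}(N,p_j\theta)$. Dividing it by $\nu_j$ gives an unbiased estimate of $\theta$ with variance at most $1/\nu_j$. By Chebyshev's inequality, rounding this estimate to the grid recovers $\theta$ except with probability at most
$$\frac{(8n^22^{\ell_j})^2}{\nu_j}\le\frac{64}{n^2}.$$
Fano's inequality now gives $\mathsf H(\theta\mid Z)\le\log2+64\ell_j/n^2\le2$.

Finally, $\ell_j\log2\ge\frac12\log\nu_j-3\log n-\log2$. Each of the $n$ segments therefore contributes at least $\frac12\log\nu_j-4\log n$. ∎

**Transfer to the real market.** Consider the following circuit, whose input is a puzzle of precision $\ell_j$. It uses the input as puzzle $(j,b)$ and generates all other puzzles of phases $1,\dots,j$ with Plant. It simulates the market and the algorithm through phase $j$ and computes $Y_{j,b}$ to within $2^{-d}$. By (7), $0\le Y_{j,b}\le2T$. The circuit accepts with probability $Y_{j,b}/(2T)$, up to rounding.

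The circuit never needs a solution of its input puzzle. Since the algorithm is efficient and $T\le d^{1/\varepsilon}$, its size is bounded by a polynomial in $d$ that does not depend on $(j,b)$. Its acceptance probabilities on an output of Plant and on a null puzzle are $\mathbb EY_{j,b}/(2T)$ and $\mathbb E_0Y_{j,b}/(2T)$, up to $d^{-\omega(1)}$. Applying Prop. 1(b) with a sufficiently large constant $\kappa$ gives, for all $(j,b)$,
$$\mathbb E\,Y_{j,b}\ge\mathbb E_0Y_{j,b}-1 .\tag{10}$$

**Summing the phases.** Combine (2), (8), (9), (10), and Lem. 1, and then apply (6):
$$\mathbb ER_T\ \ge\ Bn\sum_{j=1}^J\Big(\frac12\log\nu_j-4\log n\Big)-JB-2Jd\ \ge\ Bn\,(1-2^{-J})\log\nu_1-O(Jd\log n).$$
By (3), $d_0=(1+o(1))n=d^{o(1)}$, so $Bn=(1-o(1))d$. We also have $J\to\infty$ and $\log\nu_1=(1-o(1))\log(T/d)$. Lastly, $J\log n=o(\log d)$, while $\log(T/d)\ge\varepsilon\log d$. The right side is therefore $(1-o(1))\,d\log(T/d)$. ∎

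## C Proof of Cor. 1: A factor of exactly two

The market of Thm. 1 is independent of the algorithm's random bits. By averaging, some fixed return sequence gives expected regret at least $(1-o(1))\,d\log(T/d)$.

For the upper bound, run the algorithm of [14] with $\gamma=\frac12$ and $\delta=1/(T\log(dT))$. Mix each of its portfolios with the uniform portfolio, giving the latter weight $1/T$. This costs at most $-T\log(1-1/T)\le2$ in regret and ensures that $R_T\le T\log(dT)$ always. Hence
$$\mathbb ER_T\le\log\binom{T+d-1}{d-1}+4=(1+o(1))\,d\log(T/d).$$
The comparison with the minimax regret follows from Sec. 2.1.

For the last claim, take $T=d^C$ with $C\ge2$ an integer. The lower bound is $(C-1-o(1))\,d\log d$, while the proposed guarantee is $(cC+O(1))\,d\log d$. These are incompatible for a sufficiently large constant $C$. ∎

## D Proof of Thm. 2: Hardness of Dirichlet portfolios

There is a constant $\gamma_0>0$ such that estimating the maximum cut size $\mu$ of a 3-regular graph $(V,E)$ to within $\gamma_0|V|$ is NP-hard [5]. We encode $\mu$ in the wealth (1).

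Fix an integer $r$ with $r(1-\alpha)>1$ and an integer $C\ge3$. Implicit constants below depend only on $\alpha$. We assume that the graph is sufficiently large in terms of $C$.

**The market.** List the following affine forms in $\xi\in\mathbb R^V$:

- for each vertex $v$, $r$ copies of $\xi_v$ and $r$ copies of $1-\xi_v$;
- for each edge $uv$, the forms $1+\xi_u-\xi_v$ and $1-\xi_u+\xi_v$.

Create one asset $k$ for each form $L_k$ and one further asset $0$, so that $d=1+(2r+3)|V|$.

For a portfolio with $w_0>0$, put $\rho_k=w_k/w_0$. Identify $\xi_v$ with the ratio $\rho_k$ of the first copy of the form $\xi_v$, and write $w_v$ for that asset's weight. Call the other $d-1-|V|$ form assets *dependent*. For each dependent $k$, there is a vector $c_k\in\{-1,0,1\}^d$ with
$$\langle c_k,w\rangle=w_0\big(\rho_k-L_k(\xi)\big).$$

Let $\tau=d^{-C}$ and $M=\tau^{-2}$. For each dependent $k$, play $M$ rounds with returns $\mathbf 1+c_k$ and $M$ rounds with returns $\mathbf 1-c_k$. The horizon $T$ is polynomial in $d$, and
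$$W_\alpha=\mathbb E_w\prod_{k\text{ dependent}}\big(1-\langle c_k,w\rangle^2\big)^M .$$
Under the Dirichlet prior, $\rho\in\mathbb R_+^{d-1}$ has density
$$\frac{\Gamma(\alpha d)}{\Gamma(\alpha)^d}\Big(1+\sum_k\rho_k\Big)^{-\alpha d}\prod_k\rho_k^{\alpha-1}.\tag{11}$$
Put $\Lambda=d-1-(1-\alpha)(r|V|+\mu)$, which lies in $[0,d]$. We claim that
$$\log W_\alpha=-C\Lambda\log d+O(d\log d).\tag{12}$$

**Lower bound.** Let $\chi\in\{0,1\}^V$ be a maximum cut. Consider the region where $\xi\in[0,1]^V$, $\|\xi-\chi\|_\infty\le\tau$, and $\rho_k\in[L_k(\xi),L_k(\xi)+\tau]$ for every dependent $k$. Its volume is $\tau^{d-1}$, and on it the wealth is at least $(1-1/M)^{Md}\ge4^{-d}$.

In this region all ratios are at most 3. The $r|V|+\mu$ forms that vanish at $\chi$ have ratios at most $3\tau$. By (11), $W_\alpha\ge d^{-O(d)}\tau^\Lambda$.

**Upper bound.** Portfolios with $|\langle c_k,w\rangle|>d\tau$ for some $k$ contribute at most $e^{-d^2}\le\tau^\Lambda$.

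For every other portfolio, the forms $1-\xi_v$ force $w_v\le w_0+d\tau$. The remaining constraints then give $w_k\le2w_0+2d\tau$ for all $k$. Summing over $k$ shows that $w_0\ge1/(4d)$. With $\sigma=4d^2\tau\le\frac14$, we conclude that $\xi\in[0,1+\sigma]^V$ and that $|\rho_k-L_k(\xi)|\le\sigma$ for every dependent $k$.

Bound the wealth by 1 and the density (11) by $d^{O(d)}\prod_k\rho_k^{\alpha-1}$. We integrate out each dependent ratio using
$$\int_{\rho\ge0,\ |\rho-L|\le\sigma}\rho^{\alpha-1}\,d\rho=O\big(\sigma(|L|+\sigma)^{\alpha-1}\big),$$
which follows by treating $|L|\ge2\sigma$ and $|L|<2\sigma$ separately. This produces a factor $\sigma^{d-1-|V|}$, along with the factors $(|L_k(\xi)|+\sigma)^{\alpha-1}$.

Consider first the edge factors. The two forms of an edge sum to 2, so their factors multiply to at most $\sigma^{\alpha-1}$. Thresholding $\xi$ at $\frac12$ defines a cut with at most $\mu$ edges. For an edge outside this cut, both forms are at least $\frac14$, and their factors multiply to at most 16. All edge factors together are therefore at most $16^d\sigma^{-(1-\alpha)\mu}$.

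The remaining integral factors over the vertices. Each vertex contributes
$$\int_0^{1+\sigma}\xi^{\alpha-1}(\xi+\sigma)^{(r-1)(\alpha-1)}(|1-\xi|+\sigma)^{r(\alpha-1)}\,d\xi=O\big(\sigma^{1-r(1-\alpha)}\big).$$
To see this, split the integral at $\frac12$ and rescale by $\sigma$ around 0 and around 1. The rescaled integrals converge because $\alpha>0$ and $r(1-\alpha)>1$.

Multiplying these bounds gives $W_\alpha\le d^{O(d)}\sigma^\Lambda\le d^{O(d)}\tau^\Lambda$. This proves (12).

**The reduction.** Run the approximation scheme with $\gamma=1/T$ on every prefix of the market. Coordinatewise medians of $O(\log T)$ independent runs make all $T$ outputs accurate with probability at least $\frac23$. Since returns are nonnegative, multiplying the estimated returns gives $W_\alpha$ to within a constant factor.

By (12), this determines $\Lambda$, and hence $\mu$, to within $O(d/C)=O(|V|/C)$. For a sufficiently large constant $C$, the error is below $\gamma_0|V|$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
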